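# ON THE COST OF THE PARETO FRONT IN NONSMOOTH VECTOR FRACTIONAL CONTINUOUS-TIME PROGRAMMING: A THRESHOLD AT FOUR RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simultaneous minimization of $k$ ratios of integrals under pointwise phase constraints. The data need only be measurable in time, and the numerators and denominators lie between two positive constants. Cost is the number of instantaneous Lagrangian problems solved by a randomized algorithm; other computation is not counted. Evaluating a single schedule to accuracy $\varepsilon$ already costs order $\varepsilon^{-2}$. We prove that, for fixed $k$, the entire Pareto front can be approximated uniformly at cost $\varepsilon^{-\max\{2,k/2\}}$, up to logarithmic factors, and that every algorithm needs order $\varepsilon^{-\max\{2,k/2-1/3\}}$. Hence the whole front costs as little as one integral, up to logarithms, if and only if $k\le4$. For ratios with a common denominator the exact exponent is $\max\{2,(k-1)/2\}$. Distinct denominators therefore raise the exponent precisely when $k\ge5$. No differentiability or constraint qualification is assumed.

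2020 *Mathematics Subject Classification:* 90C29, 90C32, 90C48, 90C60, 65C05.

*Key words and phrases:* continuous-time programming, fractional programming, Pareto front, oracle complexity, multilevel Monte Carlo.

## 1. Introduction

In vector fractional continuous-time programming, several time-accumulated efficiency indices are minimized over schedules that satisfy constraints at almost every instant. Optimality conditions and dual models for such problems were studied by Zalmai [2] and by Jović [1, 3]. The paper [1] treats nonsmooth data that are measurable in time, and it ends by proposing the development of numerical schemes based on the saddle-point structure. We study how much this structure can save when the goal is the complete set of optimal trade-offs.

**1.1. Motivation.** For weights $\lambda$ and target ratios $w$, minimizing the parametric Lagrangian of [1] over feasible schedules splits into the instantaneous problems

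$$\min_z\ \sum_{j=1}^k\lambda_j\big(f_j(\tau,z)-w_jg_j(\tau,z)\big)\quad\text{s.t. } h(\tau,z)\le0. \tag{1.1}$$

In the grinding, cruise and gait models of [1], solving (1.1) means finding the best set-point for one operating condition at given prices. We ask how many such problems must be solved to learn the whole Pareto front.

Each of those three models has a common denominator, which makes its front convex. Convexity is lost when the indices are normalized by different quantities.

**Example 1.1.** Let $0\le z(\tau)\le1$ on $[0,1]$, and take

$$f_1=1+2z,\quad g_1=1+z,\quad f_2=3-2z,\quad g_2=2-z.$$

The schedule $z\equiv\frac12$ is properly efficient, with value $(\frac43,\frac43)$. The schedules $z\equiv0$ and $z\equiv1$ have values $(1,\frac32)$ and $(\frac32,1)$. Every convex combination of the two ratios thus has minimum at most $\frac54$, and weighted sums miss part of the front. In particular, the strong duality assertion of [1, Theorem 4.2] fails for this program. No result of [1] is used below.

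Parametric methods for fractional programs go back to Dinkelbach [4] and to Crouzeix, Ferland and Schaible [5]; see [6] for scalar continuous-time problems. The standard way to approximate a nonconvex front is to solve about $\varepsilon^{-(k-1)}$ scalar problems on a grid [7]. With $\varepsilon^{-2}$ time samples for each, the cost is about $\varepsilon^{-(k+1)}$.

For convex fronts, Dudley's construction [8] needs only $\varepsilon^{-(k-1)/2}$ scalar problems; see also [9]. Multilevel sampling reduces the cost of families of integrals [10, 11]. Combining these two methods directly in the space of all numerators and denominators would give the exponent $\max\{2,k-\frac12\}$. The sharp results on zonoids in [12–14] concern a different quantity, the size of a summary built with access to all the data.

**Our contribution.** Fix $k\ge2$ and positive lower and upper bounds on the numerators and denominators. Up to logarithms, we obtain the following exponents of $1/\varepsilon$ for the number of instantaneous problems that a randomized algorithm must solve.

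| | $k=2,3,4$ | $k\ge5$ |
|---|---|---|
| common denominator | $2$ | $(k-1)/2$ |
| arbitrary denominators | $2$ | between $k/2-1/3$ and $k/2$ |

For four ratios, the grid cost $\varepsilon^{-5}$ falls to $\varepsilon^{-2}$, which is optimal. For five ratios, at least order $\varepsilon^{-13/6}$ is necessary, even with affine numerators and denominators and one convex phase constraint. We do not determine the exact exponent for arbitrary denominators when $k\ge5$.

The upper bound combines two approximations of the instantaneous Lagrangian. One is built separately at each instant and has uniform error $t$ on the relevant multipliers. The other uses multipliers common to all instants and has mean error $t^2$. Each costs about $t^{-(k-1)}$ solves per instant. Together they have variance $t^3$, which offsets that cost exactly when $k\le4$.

Section 2 fixes the model. Section 3 constructs the first approximation and treats common denominators. Section 4 proves the general upper bound, and Section 5 proves the lower bounds.

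## 2. Preliminaries

Let $\Delta=[0,1]$, $k\ge2$ and $\kappa>1$. We study

$$\text{(VFCTP)}\qquad \min_{z(\cdot)\in L_\infty(\Delta;\mathbb R^n)}\left(\frac{\int_\Delta f_j(\tau,z(\tau))\,d\tau}{\int_\Delta g_j(\tau,z(\tau))\,d\tau}\right)_{j=1}^k\quad\text{s.t. } h(\tau,z(\tau))\le0\ \text{ a.e. in }\Delta.$$

The standing assumptions are as follows.

1. The functions $f,g,h$ are measurable in $\tau$ and continuous in $z$.
2. The sets $Z(\tau)=\{z:h(\tau,z)\le0\}$ are nonempty and uniformly bounded.
3. We have $1\le f_j,g_j\le\kappa$ on $Z(\tau)$.

The upper bounds need no convexity. The programs used for the lower bounds satisfy the convexity assumptions of [1].

Vector inequalities are componentwise, $'$ denotes transposition, $\circ$ is the componentwise product, and $e=(1,\dots,1)'$. Constants $c,C$, and those implied by $O(\cdot)$, depend only on $k$ and $\kappa$. The accuracy $\varepsilon$ is sufficiently small, and $L=\log(1/\varepsilon)$.

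Let $\Lambda$ be the unit simplex in $\mathbb R^k$, and put $W=[0,2\kappa]^k$ and $Y=\Lambda\times W$. For $y=(\lambda,\mu)$ and $x=(F,G)$, write

$$\langle y,x\rangle=\lambda'F-\mu'G,\qquad y(\lambda,w)=(\lambda,\lambda\circ w).$$

Let $A(\tau)=\{(f,g)(\tau,z):z\in Z(\tau)\}$, and let $K$ be the set of vectors $\int_\Delta(f,g)\,d\tau$ attained by feasible schedules. By measurable selection and Aumann's theorem [15], $K$ is compact and convex, and

$$D(y):=\min_{x\in K}\langle y,x\rangle=\int_\Delta H(\tau,y)\,d\tau,\qquad H(\tau,y):=\min_{x\in A(\tau)}\langle y,x\rangle.$$

The *upper image* is $U=\{w: F\le w\circ G\text{ for some }(F,G)\in K\}$. Its minimal points form the Pareto front. The minimax theorem gives

$$V(w):=\max_{\lambda\in\Lambda}D(y(\lambda,w))=\min_{(F,G)\in K}\max_j\,(F_j-w_jG_j),\qquad U=\{V\le0\}. \tag{2.1}$$

Since $K\subset[1,\kappa]^{2k}$, for $s\ge0$ and $\mu\le\tilde\mu$ we have

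$$s\le V(w)-V(w+se)\le\kappa s, \tag{2.2}$$

$$e'(\tilde\mu-\mu)\le D(\lambda,\mu)-D(\lambda,\tilde\mu)\le\kappa\, e'(\tilde\mu-\mu),\qquad D(\lambda,0)\ge1. \tag{2.3}$$

**Definition 2.1.** A *call* at $(\tau,y)\in\Delta\times Y$ returns a minimizer of $\lambda'f-\mu'g$ over $Z(\tau)$, together with its values $(f,g)$. The minimizer is chosen by an arbitrary fixed measurable selection. An *$\varepsilon$-front* is a set $\hat U$ with

$$U\subset\hat U\subset U-\varepsilon e.$$

Let $N_k(\varepsilon)$ be the least number of calls with which a randomized adaptive algorithm, knowing only $k,\kappa,\varepsilon$, returns an $\varepsilon$-front with probability at least $2/3$ for every program and every selection. Define $N_k^{\rm com}(\varepsilon)$ in the same way for programs with $g_1=\dots=g_k$.

It suffices to construct $\hat U$ inside $W$, because $U\subset\mathbb R^k_+$ and membership in $U$ is unchanged when each $w_j$ is replaced by $\min\{w_j,\kappa\}$.

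**Definition 2.2.** A *rule* $M$ is a deterministic, possibly adaptive procedure that, given $\tau$, makes between one and $|M|$ calls at that instant. Let $H_M(\tau,y)$ be the minimum of $\langle y,x\rangle$ over the returned values $x$, and let $D_M=\int_\Delta H_M\,d\tau$. A rule *extends* $M$ if it makes all the calls of $M$.

We have $H_M\ge H$, and extending a rule decreases $H_M$. Both functions are concave and $C$-Lipschitz in $y$. The set-valued integral of the returned values is a compact convex set $K_M\subset K$. It defines $V_M$ and $U_M$, for which (2.1)–(2.3) also hold. By (2.2),

$$U+\eta e\subset U_M\quad\Longrightarrow\quad V\le V_M\le\kappa(\eta+V_+), \tag{2.4}$$

where $V_+=\max\{V,0\}$.

We use Grünbaum's theorem [16]: a convex subset of a convex body that does not contain the body's centroid in its interior has at most $2/3$ of the body's volume. Consequently, $N$ steps of the center-of-gravity method maximize a concave function on a $d$-dimensional convex body to within $(2/3)^{N/d}$ times its oscillation [17, Section 2.1].

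**Lemma 2.1.** *Let $\xi(\tau,y)$ be measurable in $\tau$, bounded by $C$, and $C$-Lipschitz in $y\in Y$. Put $a(y)=\int_\Delta|\xi|\,d\tau$ and $b(y)=\sup_\tau|\xi|$. With probability at least $1-\varepsilon$, the average of $\xi(\cdot,y)$ over $N\ge L$ independent uniform instants differs from its integral by at most*

$$C\Big(\sqrt{a(y)b(y)L/N}+b(y)L/N+\varepsilon^2\Big)\quad\text{for all }y\in Y.$$

*Proof.* The variance is at most $a(y)b(y)$. Apply Bernstein's inequality and a union bound on an $\varepsilon^4$-net of $Y$. The estimate extends to $Y$ because $\xi$, $a$ and $b$ are Lipschitz. □

Every application of this lemma uses fresh samples, so it applies conditionally on all earlier choices. There will be $O(L^4)$ applications. We work on the event that all of them succeed, which has probability $1-O(\varepsilon L^4)$. Outside this event, the algorithm is stopped if it reaches its call budget.

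## 3. Approximation of the instantaneous Lagrangian

The first lemma adapts Dudley's construction [8] to a convex hypersurface. The normal ray at each point saves one dimension.

**Lemma 3.1.** *Let $Q\subset Y$ be a compact convex subset of a $d$-dimensional affine space, and let $\partial Q$ be its boundary in that space. For $0<t\le\frac12$ there is a rule $M$ with*

$$|M|\le Ct^{-(d-1)/2}\log^2(1/t),\qquad H_M-H\le t\ \text{ on }\Delta\times\partial Q.$$

*Proof.* Identify the affine space with $\mathbb R^d$ and fix a sufficiently large ball. A uniform random point of the ball lies within $\sqrt t/2$ of a given unit segment in the ball with probability at least $ct^{(d-1)/2}$. These segments have a $\sqrt t/2$-net of size $O(t^{-d})$ in the Hausdorff metric. A union bound therefore gives a set $\Sigma$ of $O(t^{-(d-1)/2}\log(1/t))$ points that comes within $\sqrt t$ of every such segment.

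Fix $\tau$. For each $\sigma\in\Sigma$, the rule performs $O(\log(1/t))$ center-of-gravity steps on $Q$ for the function

$$J(y)=H(\tau,y)-\tfrac12|y-\sigma|^2.$$

Each call supplies a value and a supergradient. The same values and supergradients are valid for $\hat J(y)=H_M(\tau,y)-\frac12|y-\sigma|^2$, so the run is also a run for $\hat J$. Hence $\max_Q\hat J\le\max_QJ+t/2$.

Let $y\in\partial Q$. Let $\nu$ be a unit outer normal to $Q$ at $y$, and let $\gamma$ be a supergradient of $H(\tau,\cdot)$ at $y$ with $|\gamma|\le C$. Choose $\sigma\in\Sigma$ within $\sqrt t$ of a point $\sigma_0=y-\gamma+s\nu$, where $s\in[0,1]$. If $y+v\in Q$, then

$$J(y+v)-J(y)\le(s\nu+\sigma-\sigma_0)'v-\tfrac12|v|^2\le\tfrac12|\sigma-\sigma_0|^2\le t/2.$$

Thus $H_M(\tau,y)-H(\tau,y)=\hat J(y)-J(y)\le t$. □

We apply the lemma near the hypersurface $\{D=0\}$, which is located in the course of the computation. Let $Y_*$ be either $Y$, of dimension $d=2k-1$, or

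$$Y_1=\{(\lambda,\mu)\in Y:\mu_2=\dots=\mu_k=0\},$$

of dimension $d=k$. Level sets in the next lemma are taken in $Y_*$. Put $t_j=2^{-j}$.

**Lemma 3.2.** *Let $t_J\ge\varepsilon/8$. With $O(t_J^{-\max\{2,(d-1)/2\}}L^6)$ calls one can construct compact convex sets $Q_j$ and successively extending rules $B_j$, $1\le j\le J$, such that $|B_j|\le Ct_j^{-(d-1)/2}L^2$ and, on $Y_*$,*

$$\{D\ge2t_j\}\subset Q_j\subset\{D\ge t_j\}, \tag{3.1}$$

$$H_{B_j}(\tau,y)-H(\tau,y)\le C(t_j+|D(y)|), \tag{3.2}$$

$$D_{B_j}(y)\le t_j/8-|D(y)|/\kappa\quad\text{if }D(y)\le0. \tag{3.3}$$

*Proof.* Sampling on a fixed net estimates $D$ uniformly within $\frac14$. Let $Q_1$ be the closed convex hull of the set where this estimate is at least $\frac34$. Now suppose $Q_j$ satisfies (3.1), and write $t=t_j$.

**Step 1 (The rule).** Obtain $B_j$ by adding to the preceding rules those of Lemma 3.1, with accuracy $ct$, for the $O(1)$ sets

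$$\{y\in Y_*:\operatorname{dist}(y,Q_j)\le s\},\qquad s\in\{0,ct,2ct,\dots\}\cap[0,2t].$$

Scaling $\mu$ towards zero and using (2.3) gives $\operatorname{dist}(y,Q_j)\le(2t-D(y))_+$. A point with $0\le D(y)<t$ lies outside $Q_j$, and is therefore within $ct$ of the boundary of one of these sets. For $c$ small enough, Lipschitz continuity gives

$$H_{B_j}-H\le t/8\quad\text{where }0\le D<t. \tag{3.4}$$

If $y\in Q_j$, increasing $\mu_1$ by $D(y)$ leaves $Q_j$. Thus every $y\in Y_*$ is within $2t+|D(y)|$ of $\partial Q_j$, which proves (3.2).

If $D(y)\le0$, scale $\mu$ down to $\mu^0$ with $D(\lambda,\mu^0)=0$. By (2.3), $e'(\mu-\mu^0)\ge|D(y)|/\kappa$. Applying (3.4) at $(\lambda,\mu^0)$, and then (2.3) for $D_{B_j}$, gives (3.3).

**Step 2 (The next set).** Write

$$H_{B_j}=H_{B_1}-\sum_{i<j}(H_{B_i}-H_{B_{i+1}}).$$

Average the $i$th difference over $N_i=\lceil C_1(t_i/t)^2L^3\rceil$ instants, and the first term over $N_1$ instants. For large $C_1$, Lemma 2.1 and (3.2) give a continuous estimate $\tilde D$ with

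$$|\tilde D-D_{B_j}|\le\frac{t+|D|}{16\kappa}.$$

If $D\ge t$, then $\tilde D\ge7t/8$. If $D<t/2$, then $\tilde D<3t/4$ by (3.3) or (3.4). Since $D$ is concave, $Q_{j+1}=\operatorname{conv}\{\tilde D\ge3t/4\}$ satisfies (3.1).

This step costs at most

$$Ct^{-2}L^5\sum_{i\le j}t_i^{2-(d-1)/2}\le Ct^{-\max\{2,(d-1)/2\}}L^6.$$

Summing over $j$ completes the proof. □

**Theorem 3.1 (Common denominator).** *Under the standing assumptions,*

$$N_k^{\rm com}(\varepsilon)\le C\varepsilon^{-\max\{2,(k-1)/2\}}L^6.$$

*Proof.* With a common denominator, $D(y(\lambda,w))=D(y_1(\lambda,w))$, where $y_1(\lambda,w)=(\lambda,(\lambda'w,0,\dots,0))$. Apply Lemma 3.2 on $Y_1$ with $\varepsilon/4<t_J\le\varepsilon/2$. Accept $w\in W$ if $y_1(\lambda,w)\notin Q_J$ for all $\lambda\in\Lambda$. By (3.1), every point of $U\cap W$ is accepted, and every accepted point has $V(w)<\varepsilon$. Now use (2.2). □

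## 4. Arbitrary denominators

For distinct denominators, the hypersurface $\{D=0\}$ has twice the dimension of the front. We therefore apply Lemma 3.2 on $Y$ only down to an accuracy of order $\sqrt\varepsilon$.

Put $\eta_j=t_j^2$. We shall construct successively extending rules $M_j$, each consisting of $B_j$ and a list of multipliers queried at every instant, such that

$$|M_j|\le Ct_j^{-(k-1)}L^2,\qquad U+\eta_je\subset U_{M_j}. \tag{4.1}$$

A sufficiently fine fixed net of $Y$ serves as the list for $M_1$.

The next lemma contains the variance estimate. A similar cubic gain at kinks occurs in nested Monte Carlo, under regularity assumptions on the distribution [18].

**Lemma 4.1.** *Suppose $M_1,\dots,M_\ell$ satisfy (4.1), with $\eta=\eta_\ell\ge\varepsilon/(20\kappa)$. Let $M$ extend $M_\ell$, with $|M|\le Ct_\ell^{-(k-1)}L^2$. For any fixed $c_0>0$, using $O(\eta^{-\max\{2,k/2\}}L^6)$ calls one obtains a continuous function $\tilde D$ such that*

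$$|\tilde D(y)-D_M(y)|\le c_0\big(\eta+V_+(w)+|D_M(y)|\big) \tag{4.2}$$

*for all $y=y(\lambda,w)$ with $\lambda\in\Lambda$ and $w\in W$.*

*Proof.* Write $H_M=H_{M_1}-\sum_{j\le\ell}\xi_j$, where

$$\xi_j=H_{M_j}-H_{M_{j+1}}\ \ (j<\ell),\qquad \xi_\ell=H_{M_\ell}-H_M.$$

These differences are nonnegative. Fix $y=y(\lambda,w)$ and put $\Gamma=V_+(w)+|D_M(y)|$. By (2.4),

$$\int_\Delta\xi_j\,d\tau\le V_{M_j}(w)-D_M(y)\le\kappa(\eta_j+\Gamma)\le\kappa t_j^2(1+\Gamma/\eta).$$

We also have $D(y)\le V(w)\le\Gamma$. If $D(y)<0$, then (3.3) and $D_M\le D_{B_j}$ give $|D(y)|\le\kappa(t_j+\Gamma)$. Hence (3.2) yields

$$\sup_\tau\xi_j\le C(t_j+\Gamma)\le Ct_j(1+\Gamma/\eta).$$

Average $\xi_j$ over $N_j=\lceil C_1t_j^3\eta^{-2}L^3\rceil$ instants, and $H_{M_1}$ over $N_1$ instants. Since $t_j^2\ge\eta$, Lemma 2.1 bounds each error by

$$C(\eta+\Gamma)/(\sqrt{C_1}\,L)+C\varepsilon^2.$$

There are $O(L)$ terms, so (4.2) holds for large $C_1$. The number of calls is at most

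$$C\eta^{-2}L^5\sum_{j\le\ell}t_j^{4-k}\le C\eta^{-\max\{2,k/2\}}L^6.\qquad\square$$

Fix $\ell$ and $\eta=\eta_\ell$, and put $\alpha=\eta/100$. We extract two kinds of sets from these estimates.

First apply the lemma to $M=M_\ell$, and let $\tilde V(w)=\max_\lambda\tilde D(y(\lambda,w))$. For $c_0\le\frac18$, the inequalities (4.2) and $V\le V_M$ give $|\tilde V-V_M|\le\frac14(\eta+|V_M|)$. Define

$$R=\{w\in W:\tilde V(w)\le3\kappa\eta\}.$$

By (2.4), for $w\in W$,

$$V(w)\le\eta\ \Longrightarrow\ \tilde V(w)<3\kappa\eta,\qquad w\in R\ \Longrightarrow\ V(w)\le5\kappa\eta. \tag{4.3}$$

The set $R$ stays fixed while we enlarge the list of $M$. For small $c_0$ and $w\in R$, the error in (4.2) is at most $\frac14(\alpha+|D_M|)$. Initially, and after each enlargement, form the compact convex set

$$\operatorname{conv}\{y(\lambda,w):w\in R,\ \tilde D(y(\lambda,w))\ge-\alpha/2\}$$

from a new estimate of $D_M$. Call this an *update*, and let $E$ be the intersection of the sets formed so far. Since $D_M$ is concave and decreases as the list grows,

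$$\{y(\lambda,w):w\in R,\ D_M(y(\lambda,w))\ge0\}\subset E\subset\{D_M\ge-\alpha\}. \tag{4.4}$$

**Lemma 4.2.** *Let $w\in R$. After $O(L)$ updates, each adding one multiplier to the list, one finds either*

(a) *$\lambda\in\Lambda$ with $D(y(\lambda,w))\ge-\alpha$, or*

(b) *$\hat G\in[1,\kappa]^k$ with $\langle y,((w+\alpha e)\circ\hat G,\hat G)\rangle\ge-\alpha$ for all $y\in E$.*

*Outcome* (b) *is returned only if $V(w)\le\alpha$.*

*Proof.* Let $P=\{\lambda\in\Lambda:y(\lambda,w)\in E\}$. While its $(k-1)$-dimensional volume is at least $c\alpha^{k-1}$, take its centroid $\lambda$, add $y=y(\lambda,w)$ to the list, and update. If $y$ remains in $E$, then $D(y)=D_M(y)\ge-\alpha$, which is (a). Otherwise the volume of $P$ is multiplied by at most $2/3$.

Suppose the volume is below $c\alpha^{k-1}$. Then $V_M(w)\le\alpha$, since otherwise (4.4) and Lipschitz continuity would put a relative ball of $\Lambda$ of radius $\alpha/C$ inside $P$. In particular, $V(w)\le\alpha$.

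By (2.1) and (2.2), some $(F,G)\in K_M$ satisfies $F\le(w+\alpha e)\circ G$. For $y\in E$,

$$\langle y,((w+\alpha e)\circ G,G)\rangle\ge\langle y,(F,G)\rangle\ge D_M(y)\ge-\alpha.$$

Thus a vector as in (b) exists. Choosing one requires only knowledge of $E$. □

The following lemma is the main step: about $\eta^{-(k-1)/2}$ tests refine the entire front. Its second cut is a regularized form of the monotone variational inequality known for linear fractional vector problems [19], and its parameter $s$ is modeled on Minty's parametrization [20].

**Lemma 4.3.** *With $O(L^2)$ updates, each adding $O(\eta^{-(k-1)/2})$ multipliers, one obtains a rule $M$ with $U+\frac\eta4e\subset U_M$.*

*Proof.* **Step 1 (The procedure).** Let $S$ be a net of radius $\sqrt{\eta/(5\kappa^3)}$ in $\{s\in\mathbb R^k:e's=0,\ |s|_\infty\le2k\kappa\}$, with $O(\eta^{-(k-1)/2})$ points. For each $s\in S$ we cut down the polytope

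$$X=\{(F,G):G\in[\tfrac12,2\kappa]^k,\ G/(2\kappa)\le F\le2\kappa G\}.$$

Let $(\bar F,\bar G)$ be the centroid of the current polytope, and put $\bar w_j=\bar F_j/\bar G_j$. If $\bar w\in R$, set $w=\bar w$. Otherwise let $w$ be the first point of $R$ on the segment from $\bar w$ to $2\kappa e\in R$. In that case $\tilde V(w)=3\kappa\eta$, so $V(w)>\eta$ by (4.3), and outcome (b) cannot occur at $w$. In both cases $w\ge\bar w$.

Apply Lemma 4.2 at $w$. In case (a), retain the half-space

$$\langle y(\lambda,w),(F,G)\rangle\ge0. \tag{4.5}$$

In case (b) we have $w=\bar w$, and we retain the half-space

$$\sum_j(\bar w_j-s_j)\hat G_j(F_j-\bar w_jG_j)\le0. \tag{4.6}$$

The second functional is nonzero because $e'(\bar w-s)>0$. The centroid is in the interior of neither half-space. After $O(L)$ cuts, the polytope therefore contains no ball of radius $c_2\eta$, where $c_2$ is the constant found in Step 3.

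Run the procedures for all $s$ in parallel, sharing each update. Additional multipliers only shrink $E$ and preserve (4.4), so Lemma 4.2 remains valid. This gives the stated counts. Let $M$ be the final rule.

**Step 2 (Contradiction hypothesis).** Suppose that some $(F^0,G^0)\in K$, with ratio vector $w^0$, satisfies $w^1:=w^0+\frac\eta4e\notin U_M$. Choose $\lambda^1$ with $D_M(y(\lambda^1,w^1))>0$. Since $w^1\in U\cap W\subset R$, the point $y(\lambda^1,w^1)$ belongs to $E$ throughout the procedure. Put

$$w^*=w^0+\tfrac\eta8e,\qquad x^*=(w^*\circ G^0,G^0),\qquad s_j^*=w_j^*-\theta\lambda_j^1/G_j^0,$$

where $\theta$ is determined by $e's^*=0$. Then $\theta\ge1/\kappa$ and $|s^*|_\infty\le2k\kappa$. Choose $s\in S$ with $|s-s^*|^2\le\eta/(5\kappa^3)$.

**Step 3 (A ball survives all cuts for this $s$).** At $x^*$, the left side of every cut (4.5) is at least $-\alpha+\eta/8\ge\eta/10$.

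For a cut (4.6), put $v=w^*-\bar w$. Applying (b) to $y(\lambda^1,w^1)$ gives

$$\sum_j\lambda_j^1\hat G_jv_j\le\alpha-\Big(\frac\eta8-\alpha\Big)\sum_j\lambda_j^1\hat G_j\le-\frac\eta{10}.$$

Since $\bar w-s=(w^*-s^*)+(s^*-s)-v$, the left side of (4.6) at $x^*$ equals

$$\theta\sum_j\lambda_j^1\hat G_jv_j+\sum_j\hat G_jG_j^0\big((s_j^*-s_j)v_j-v_j^2\big)\le-\frac{\eta}{10\kappa}+\frac{\kappa^2}{4}|s^*-s|^2\le-\frac{\eta}{20\kappa}.$$

All cutting functionals have norm at most $C$, and $x^*$ is at distance at least $c$ from the boundary of $X$. Hence a ball of radius $c_2\eta$ about $x^*$ survives every cut, contrary to Step 1. □

**Theorem 4.1 (Arbitrary denominators).** *Under the standing assumptions,*

$$N_k(\varepsilon)\le C\varepsilon^{-\max\{2,k/2\}}L^8.$$

*Proof.* Let $J$ be the first index with $5\kappa\eta_J\le\varepsilon$. Lemma 3.2 on $Y$ provides $B_1,\dots,B_J$ with $O(\varepsilon^{-\max\{1,(k-1)/2\}}L^6)$ calls.

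Given $M_\ell$, apply Lemma 4.3 and add the calls of $B_{\ell+1}$. The resulting rule $M_{\ell+1}$ satisfies (4.1), because the bounds on the numbers of added calls form a geometric sequence. By Lemma 4.1, this stage costs $O(\eta_\ell^{-\max\{2,k/2\}}L^8)$. These costs also sum geometrically.

At level $J$, return $R$. By (4.3) and (2.2), $U\cap W\subset R\subset U-\varepsilon e$. □

## 5. Lower bounds

**Lemma 5.1.** *Suppose a base program has $N$ alternatives, none of which shares an $\varepsilon$-front with it. Suppose also that, for each possible call, at most one alternative gives an answer different from that of the base program. Then at least $N/3$ calls are necessary.*

*Proof.* Run the algorithm on the base program and on one alternative, with the same random choices. With probability at least $1/3$ both runs succeed. Their outputs then differ, so the base run makes a call that detects this alternative. Sum over the alternatives. □

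The programs to which we apply this lemma have affine objectives and the single convex constraint $\operatorname{dist}(z,Z(\tau))\le0$. An alternative replaces $Z(\tau)$ by its convex hull with one extra point. It returns the base answer whenever that answer is still optimal.

**Theorem 5.1.** *For every $k\ge2$ and $\kappa>1$,*

$$N_k(\varepsilon)\ge N_k^{\rm com}(\varepsilon)\ge c\,\varepsilon^{-\max\{2,(k-1)/2\}}.$$

*Proof.* Take $Z(\tau)=\{0\}$, $g_j=1$ and $f_j=\varphi(\tau)\in[1,\kappa]$. An $\varepsilon$-front determines $\int_\Delta\varphi$ within $\varepsilon$. Randomized integration of bounded measurable functions to this accuracy requires $c\varepsilon^{-2}$ evaluations, by Bakhvalov's bound [21, Section 2.2].

Next let $g_j=1$ and $f=z$. Let $Z$ be the ball with center $ae$ and radius $\rho$, where $a=(1+\kappa)/2$ and $\rho=(\kappa-1)/4$. For a unit vector $\theta\ge0$, add the point $ae-(\rho+2\sqrt k\,\varepsilon)\theta$ at all instants. The functional $\theta$ separates this point from $U-\varepsilon e$. A call detects it only if $\lambda/|\lambda|$ is within $C\sqrt\varepsilon$ of $\theta$. There are $c\varepsilon^{-(k-1)/2}$ disjoint such caps, and Lemma 5.1 applies. □

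Distinct denominators allow many more alternatives. In the construction below, the optimal multipliers lie on the wall of a thin tube and wind around it. The wall conceals a large number of small modifications, each of which changes the front even if it lasts only a short time.

**Theorem 5.2.** *For every $k\ge2$ and $\kappa>1$,*

$$N_k(\varepsilon)\ge c\,\varepsilon^{-(3k-2)/6}.$$

*The bound holds for programs with affine numerators and denominators and one convex phase constraint that is piecewise constant in time.*

*Proof.* **Step 1 (Coordinates).** Put $d=k-1$ and $a=(1+\kappa)/2$. Let $g_k=1$, and use $z=(f_1,\dots,f_k,g_1,\dots,g_d)$ as the decision variable. Identify $z$ with the affine function

$$\ell_z(u,v)=f_k+\sum_{j\le d}(u_jf_j-v_jg_j),\qquad(u,v)\in\mathbb R^d\times\mathbb R^d.$$

A call with $\lambda_k>0$ minimizes $\ell_z$ at $u_j=\lambda_j/\lambda_k$, $v_j=\mu_j/\lambda_k$. Write $\zeta=(u,v)$ and define

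$$\Psi_0(\zeta)=a+\sum_{j\le d}\Big(a(u_j-v_j)-\tfrac12(u_j-1)^2-\tfrac12(v_j-1)^2\Big).$$

On a small ball $O$ about $(e,e)$, introduce the smooth coordinates

$$\xi_j=\frac{v_j}{u_j},\qquad p_j=\sqrt{1+\xi_j^2}\,\Big(u_j-\frac{1+\xi_j+a(1-\xi_j)}{1+\xi_j^2}\Big).$$

Completing the square in $u$ gives $\Psi_0=\Phi(\xi)-\frac12|p|^2$ for a smooth function $\Phi$. The center of $O$ has coordinates $(\xi,p)=(e,0)$, and the tangent plane of $\Psi_0$ there is $z=ae$.

**Step 2 (The base program).** Fix a smooth function $b(\xi,p)$ that is supported in $\{|\xi|,|p|\le4\}$ and equals $\xi'p$ on $\{|\xi|,|p|\le3\}$. For small $\delta$, let $\mathcal C$ be a $10\delta$-separated set of at least $c\delta^{-d}$ points in a sufficiently small fixed neighborhood of $e$. For a constant $\beta>0$, put $r=\beta\delta$ and

$$\Psi_1=\Psi_0+\beta\delta^2\sum_{\omega\in\mathcal C}b\Big(\frac{\xi-\omega}\delta,\frac p\delta\Big),\qquad \Psi=\Psi_1-\beta(|p|-r)_+.$$

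The summands have disjoint supports, so $\|\Psi_1-\Psi_0\|_{C^2(O)}\le C\beta$. Choose $O$ and then $\beta$ small, independently of $\delta$. Then all the functions

$$\Psi_1-\gamma(\theta'p-r+\sigma),\qquad|\theta|=1,\quad0\le\gamma\le\beta,\quad0\le\sigma\le\delta^2, \tag{5.1}$$

have Hessian at most $-\frac12I$ in the variable $\zeta\in O$, and their tangent planes lie in $[1,\kappa]^{2k-1}$.

Let $Z$ be the closed convex hull of the tangent planes, at points of $O$, of the functions (5.1) with $\sigma=0$. Then $\min_{z\in Z}\ell_z=\Psi$ on $O$. The base program has $Z(\tau)=Z$.

**Step 3 (The alternatives).** For $\omega\in\mathcal C$ and a unit vector $\theta$, let $\zeta^0=(u^0,v^0)$ be the point with coordinates

$$\xi^0=\omega+2\delta\theta,\qquad p^0=r\theta.$$

Let $z^0\in Z$ be the tangent plane of $\Psi_1$ at $\zeta^0$. Let $z^1$ be the tangent plane there of $\Psi_1-\frac\beta2(\theta'p-r+\delta^2)$. The alternative $(\omega,\theta,I)$ adds $z^1$ on a time interval $I$ of length $2\delta$.

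Use $z^1$ on $I$ and $z^0$ elsewhere. The integral of this schedule is the tangent plane at $\zeta^0$ of $\Psi_1-r(\theta'p-r+\delta^2)$. At $\zeta^0$, the $p$-gradient of this function is

$$-r\theta+2\beta\delta\theta-r\theta=0.$$

The tangent plane is therefore constant on the subspace $v=u\circ\xi^0$, with value $\Psi(\zeta^0)-\beta\delta^3$. This means that $F_j=\xi_j^0G_j$ for $j\le d$, and that the schedule has ratio vector

$$w=\big(\xi^0,\ \Psi(\zeta^0)-\beta\delta^3\big).$$

If $w+\varepsilon e$ belonged to the upper image of the base program, some $z\in Z$ would satisfy

$$\Psi(\zeta^0)\le\ell_z(\zeta^0)=f_k+\sum_{j\le d}u_j^0(f_j-\xi_j^0g_j)\le\Psi(\zeta^0)-\beta\delta^3+C\varepsilon.$$

This is impossible for $\delta=C_2\varepsilon^{1/3}$ with $C_2$ large. With this choice, the alternative and the base program share no $\varepsilon$-front.

**Step 4 (Detection regions).** The point $z^1$ is strictly better than all points of $Z$ on the open convex set

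$$T_{\omega,\theta}=\{\zeta:\ell_{z^1}(\zeta)<\min_{z\in Z}\ell_z(\zeta)\},$$

which contains $\zeta^0$. For $\zeta\in T_{\omega,\theta}\cap O$, strong concavity gives

$$\tfrac14|\zeta-\zeta^0|^2+\beta(|p|-r)_+<\tfrac\beta2(\theta'p-r+\delta^2).$$

Since $\theta'p-r\le(|p|-r)_+$, it follows that

$$|\zeta-\zeta^0|^2<2\beta\delta^2,\qquad|p|<r+\delta^2,\qquad\theta'p>r-\delta^2. \tag{5.2}$$

By convexity, the first inequality confines all of $T_{\omega,\theta}$ to a small ball inside $O$. In particular, no call with $\lambda_k=0$ detects $z^1$: strict improvement would persist for small $\lambda_k>0$ and make $T_{\omega,\theta}$ unbounded.

For small $\beta$ and $\delta$, (5.2) implies $|\xi-\omega|\le3\delta$ and $|p-r\theta|^2\le5r\delta^2$. The sets $T_{\omega,\theta}$ are therefore disjoint when $\theta$ ranges over a $5\sqrt{\delta/\beta}$-separated subset of the unit sphere. Such a subset can have $c\delta^{-(d-1)/2}$ points.

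Let $I$ range over $\lfloor1/(2\delta)\rfloor$ disjoint intervals. Each call now detects at most one alternative, and the number of alternatives is at least

$$c\,\delta^{-d}\,\delta^{-(d-1)/2}\,\delta^{-1}=c\,\delta^{-(3k-2)/2}.$$

Lemma 5.1 and $\delta=C_2\varepsilon^{1/3}$ complete the proof. □

**Corollary 5.1 (The threshold).** *Fix $k\ge2$ and $\kappa>1$. Then $N_k(\varepsilon)=\varepsilon^{-2+o(1)}$ if and only if $k\le4$, whereas $N_k^{\rm com}(\varepsilon)=\varepsilon^{-2+o(1)}$ if and only if $k\le5$. For every $k\ge5$,*

$$N_k(\varepsilon)\ge c\,\varepsilon^{-1/6}L^{-6}\,N_k^{\rm com}(\varepsilon).$$

*Proof.* Combine Theorems 3.1, 4.1, 5.1 and 5.2, and note that $(3k-2)/6=(k-1)/2+1/6$. □

## 6. Conclusion

We counted the instantaneous Lagrangian problems that a randomized algorithm needs to approximate the Pareto front of (VFCTP), for measurable data with fixed positive bounds. Up to logarithmic factors, the results are as follows.

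- With at most four ratios, the entire front costs the same as evaluating one schedule, although the front may be nonconvex.
- With five or more ratios this is impossible in general, and the exponent lies between $k/2-1/3$ and $k/2$.
- With a common denominator, the exponent is exactly $\max\{2,(k-1)/2\}$.

Three questions remain open: (i) the exact exponent for $k\ge5$; (ii) whether the number of arithmetic operations can be made comparable to the number of calls; and (iii) the corresponding bounds under Volterra-type constraints, where the Lagrangian no longer separates in time.
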